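# Joint replenishment meets online scheduling: tight deterministic bounds and randomized algorithms for a single resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online single machine scheduling with one resource, which must be replenished, at a fixed cost, between the release and the start of every job. The objective is the replenishment cost plus a scheduling criterion. For unweighted unit-time jobs, Györgyi, Kis, Tamási and Békési gave 2-competitive algorithms for total completion time and total flow time, and lower bounds of 3/2. We give a deterministic 2-competitive algorithm for total weighted completion time with arbitrary processing times and weights. We prove that no deterministic algorithm has a smaller ratio for completion time or flow time, even with unweighted unit-time jobs. Randomization does better. For unit-time jobs with integer release dates and an oblivious adversary, we obtain the ratio $e/(e-1)<1.582$ for total weighted completion time, and $1.88$ for unweighted total flow time. Finally, for maximum flow time with one unit-time job arriving in each time unit, we show that the known deterministic ratio $\sqrt2$ is optimal.

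## 1 Introduction

In make-to-order production, the material for a job is ordered only after the job has arrived. Postponing an order lets more jobs share its fixed cost, but it also postpones their processing. Györgyi, Kis, Tamási and Békési [8] modeled this by combining the joint replenishment problem (JRP) with single machine scheduling. Their main online results for min-sum criteria are 2-competitive algorithms for one resource and unweighted unit-time jobs. They left the best competitive ratios open.

We strengthen these results in two directions, still with one resource. First, for the completion time criterion we remove the restrictions on processing times and weights without increasing the ratio, and we show that the ratio is optimal among deterministic algorithms. Second, for unit-time jobs with integer release dates, we get below 2 for total weighted completion time and for total flow time by randomization.

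The first result has to overcome two separate obstacles. Not knowing when to order costs a factor of 2. Not knowing when to start a long non-preemptive job also costs a factor of 2, even if orders are free. We show that these losses need not accumulate.

Section 2 reviews earlier work, and Section 3 defines the problem and lists the results. The deterministic algorithm and the matching lower bound are in Section 4, and the randomized algorithms are in Section 5. Section 6 treats maximum flow time, and Section 7 collects open questions.

## 2 Literature review

Without the machine, the problem with one resource is the TCP acknowledgment problem. Dooly et al. [4] proved that its best deterministic ratio is 2. Karlin et al. [11] gave a randomized $e/(e-1)$-competitive algorithm, which matches the lower bound of Seiden [15]. Bhore et al. [2] study more general delay costs, and use offline optima of the input seen so far to guide online decisions. For the online JRP with several item types, Buchbinder et al. [3] gave a 3-competitive algorithm. In these models, served requests do not queue for a machine.

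For scheduling problems we use the notation of Graham et al. [6]. Anderson and Potts [1] gave a 2-competitive algorithm for $1|r_j|\sum w_jC_j$, and Hoogeveen and Vestjens [10] showed that no deterministic algorithm is better.

The work closest to ours is [8]. Its Theorems 10 and 13 give the ratio 2 for $\sum C_j$ and $\sum F_j$ with unit-time jobs. Its lower bounds are $3/2$ for these criteria and $(\sqrt5+1)/2$ for $\sum w_jC_j$. For maximum flow time with one job per time unit, it proves an upper bound of $\sqrt2$ and a lower bound of $4/3$. Györgyi et al. [7] later gave a 2-competitive algorithm for maximum flow time with unit-time jobs and distinct release dates, in a model where the last job is announced. Lu et al. [13] combine ordering costs with a batch machine, which processes the admitted jobs simultaneously. We know of no earlier improvement of the min-sum bounds of [8].

We borrow several ideas.

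- The rule for starting jobs in Section 4 is that of [1].
- Charging a batch according to whether the optimum replenishes while it is collected follows [4, 8]. The odd and even offline solutions in Theorem 2 come from [4].
- A random threshold with exponential density is due to [11]. The same family of densities that we use appears in [12].
- The monotonicity in Lemma 3 is a planning horizon property of the kind found by Wagner and Whitin [16].

## 3 Problem statement and overview of the results

A set $\mathcal J$ of $n$ jobs is to be processed without preemption on one machine. Job $j$ has release date $r_j\ge0$, processing time $p_j>0$ and weight $w_j>0$. There is one resource, and each replenishment costs $K>0$.

A solution $(S,\mathcal Q)$ consists of starting times $S_j$ and a finite set $\mathcal Q$ of replenishment times. Job $j$ is *ready* at time $t$ if $\mathcal Q$ meets $[r_j,t]$. In a feasible solution the jobs do not overlap, and each is ready when it starts. Let $C_j=S_j+p_j$ and $F_j=C_j-r_j$. The cost is $c_{\mathcal Q}=K|\mathcal Q|$ plus a scheduling cost $c_S$, which is $\sum w_jC_j$, $\sum F_j$ or $F_{\max}=\max F_j$. As in [8], the problem is denoted by $1|jrp,s=1,r_j|c_S+c_{\mathcal Q}$.

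An online algorithm learns of job $j$, with $p_j$ and $w_j$, at time $r_j$. At any time it first sees the new jobs, then may replenish, and then may start a job. The end of the input is not announced. The algorithm is *$\rho$-competitive* if its cost is at most $\rho$ times the offline optimum $OPT$ on every input. For a randomized algorithm we take the expected cost on an input fixed in advance (oblivious adversary).

**Example 1.** Let $(r_1,p_1,w_1)=(0,4,1)$ and $(r_2,p_2,w_2)=(1,1,5)$. Replenishing and starting job 1 at time 0 leads to a cost of at least $2K+29$. A single replenishment at time 1, followed by job 2 and then job 1, costs $K+16$. Acting early has increased both parts of the objective.

*Results of the paper.* Table 1 compares our bounds with the earlier ones. An input is *regular* if $p_j=1$ and $r_j=j$ for all $j$.

**Table 1.** Competitive ratios with one resource.

| $c_S$ | Jobs | In [8] | This paper | Source |
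|---|---|---|---|---|
| $\sum w_jC_j$ | arbitrary | 2, only if $p_j=w_j=1$ | 2, deterministic | Theorem 1 |
| $\sum C_j$, $\sum F_j$ | $p_j=1$ | lower bound $3/2$ | deterministic lower bound 2 | Theorem 2 |
| $\sum w_jC_j$ | $p_j=1$, integer $r_j$ | 2, only if $w_j=1$ | $e/(e-1)$, randomized | Theorem 3 |
| $\sum F_j$ | $p_j=1$, integer $r_j$ | 2 | 1.88, randomized | Theorem 4 |
| $F_{\max}$ | regular | lower bound $4/3$ | deterministic lower bound $\sqrt2$ | Theorem 5 |

*Preliminaries.* Write $x^+=\max\{x,0\}$. The *density* of job $j$ is $w_j/p_j$. For $\lambda\ge0$, let $\mathcal J_\lambda$ be the set of jobs of density greater than $\lambda$. Then
$$\sum_j w_jC_j=\int_0^\infty\sum_{j\in\mathcal J_\lambda}p_jC_j\,d\lambda. \tag{1}$$
For $U\subseteq\mathcal J$, let $p(U)=\sum_{j\in U}p_j$ and $\Gamma(U)=\frac12p(U)^2+\frac12\sum_{j\in U}p_j^2$. Identity (1) and the next observation are standard, see [5, 14].

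**Observation 1.** If the jobs of $U$ are processed consecutively from time $b$, in any order, then $\sum_{j\in U}p_jC_j=b\,p(U)+\Gamma(U)$. Hence this value is a lower bound whenever no job of $U$ starts before $b$.

## 4 Competitive analysis of deterministic algorithms for min-sum criteria

### 4.1 Online algorithm for $1|jrp,s=1,r_j|\sum w_jC_j+c_{\mathcal Q}$

Call $t$ a *decision moment* if no job has $S_j<t<C_j$. Before acting at such a moment, let $B(t)$ be the set of released jobs that are not ready. Let $\mu(t)$ be the largest density of a ready unstarted job, or 0 if there is none. Define
$$W(t)=\sum_{j\in B(t)}\bigl(w_j-\mu(t)p_j\bigr)^+.$$
Thus a waiting job counts only to the extent that it is denser than the work already available. The algorithm replenishes once half of its current budget is used, and deducts the unused part from the next budget.

> **Algorithm Online_SumwjCj**
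>
> Initialization: $k:=1$, $t_0:=0$, $u_0:=0$. At every decision moment $t$:
>
> 1. Let $m_k:=K-u_{k-1}$. If $(t-t_{k-1})W(t)\ge m_k/2$, then replenish, and set $t_k:=t$, $x_k:=\min\{m_k,(t-t_{k-1})W(t)\}$, $u_k:=m_k-x_k$ and $k:=k+1$.
> 2. If there is a ready unstarted job, choose one of largest density, say $j$, breaking ties by index. Start it if $p_j\le t$.

While the machine is idle, $W$ changes only at releases and replenishments, so the time of the next action is well defined. Every replenishment makes a new job ready. If some job never became ready, then eventually $\mu(t)=0$ and $W(t)$ would be a positive constant, which would force another replenishment. Hence all jobs are completed.

Let $(S,\mathcal Q)$ be the resulting solution, with replenishments at $0<t_1<\dots<t_q$. Let $B_k=B(t_k)$ be the $k$th *batch*. Step 1 and induction give the following.

**Observation 2.** For $1\le k\le q$, we have $K=u_{k-1}+x_k+u_k$, $\ 0\le u_k\le x_k$, $\ u_k\le K/2$ and $x_k\ge K/4$.

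The function $W$ may jump between decision moments, so we attach two weights to each batch. Let $\mu_k=\mu(t_k)$ and $\overline W_k=W(t_k)$. Note that $\mu_k$ is the largest density of a job in $B_1\cup\dots\cup B_{k-1}$ with $C_j>t_k$, or 0 if there is none. Define $\nu_k\ge\mu_k$ in the same way, but with $C_j\ge t_k$.

If a job completes at $t_k$, let $s_k$ be its starting time. Otherwise choose $s_k$ with $\max\{t_{k-1},t_k/2\}<s_k<t_k$ such that the machine is idle in $[s_k,t_k)$. In both cases $s_k\ge t_{k-1}$ and, by step 2, $s_k\ge t_k/2$. Let
$$O_k=\{j\in B_k:r_j\le s_k\},\qquad \underline W_k=\sum_{j\in O_k}(w_j-\nu_kp_j)^+\le\overline W_k.$$
If $s_k=t_{k-1}$, then $k\ge2$ and $O_k=\emptyset$. Otherwise $\mu(s_k)=\nu_k$, so $\underline W_k=W(s_k)$, and the test in step 1 failed at $s_k$. In either case,
$$(t_k-2t_{k-1})\underline W_k\le2(s_k-t_{k-1})\underline W_k\le m_k. \tag{2}$$

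Fix an optimal solution $(S^\star,\mathcal Q^\star)$. Let $\tau_1$ be its first replenishment time. For $2\le k\le q+1$, let $\tau_k$ be its first replenishment time strictly after $t_{k-1}$, or $\infty$ if there is none. Only $\tau_{q+1}$ can be infinite. No job of $B_k\cup\dots\cup B_q$ starts before $\tau_k$ in $S^\star$.

The next lemma removes the machine from the analysis.

**Lemma 1.** *For any numbers $W_k\in[\underline W_k,\overline W_k]$,*
$$\sum_jw_jC_j-2\sum_jw_jC_j^\star\le\sum_{k=1}^q(t_k-2\tau_k)W_k.$$

*Proof.* The right side is linear in each $W_k$, so we may assume that each $W_k$ is an endpoint of its interval. Let $(A_k,\lambda_k)=(B_k,\mu_k)$ if $W_k=\overline W_k$, and $(A_k,\lambda_k)=(O_k,\nu_k)$ otherwise. Then
$$W_k=\int_{\lambda_k}^\infty p(A_k\cap\mathcal J_\lambda)\,d\lambda. \tag{3}$$

Fix $\lambda\ge0$, and call an index $k$ *separating* if $\lambda_k\le\lambda$. Index 1 is separating, since $\nu_1=0$. If $k$ is separating, then $\mu_k\le\lambda$, so all jobs of $\mathcal J_\lambda$ from earlier batches are complete by $t_k$.

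Take a separating index $k$. Let $l$ be the next one, or $q+1$ if there is none, and put $U=\mathcal J_\lambda\cap(B_k\cup\dots\cup B_{l-1})$. These sets $U$ partition $\mathcal J_\lambda$. With $A=A_k\cap\mathcal J_\lambda\subseteq U$, we will prove
$$\sum_{j\in U}p_j(C_j-2C_j^\star)\le(t_k-2\tau_k)\,p(A). \tag{4}$$
We may assume $U\neq\emptyset$.

**Claim 1.** *At any time $t\in[t_k,\max_{j\in U}C_j)$, either the machine processes a job of $U$, or it is idle and $t<p_h$ for some $h\in U$.*

*Proof.* Suppose that no job of $U$ is both ready and unfinished at $t$. Then some job of $U$ becomes ready after $t$, so the first index $i$ with $t_i>t$ satisfies $k<i<l$. All jobs of $\mathcal J_\lambda\cap(B_1\cup\dots\cup B_{i-1})$ are complete by $t<t_i$. Hence $\lambda_i\le\nu_i\le\lambda$, contrary to the choice of $l$.

So some $j\in U$ is ready and unfinished at $t$. Let $h$ be the job processed at $t$ or, if the machine is idle, the job chosen in step 2 at $t$. No replenishment occurs strictly inside the processing of a job, so $j$ was a candidate when $h$ was chosen. Thus $h\in\mathcal J_\lambda$. This job is unfinished at $t_k$. If $l\le q$, it is also ready before $t_l$, since $U$ is complete by $t_l$. Therefore $h\in U$. If the machine is idle, step 2 gives $t<p_h$. ∎

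Let $b=\max\{t_k,\max_{h\in U}p_h\}$. By Claim 1, from time $b$ the machine works on $U$ without interruption until $U$ is complete. So each $j\in U$ completes by $b$ plus the total length of the jobs of $U$ that complete no later than $j$. Observation 1 yields
$$\sum_{j\in U}p_jC_j\le b\,p(U)+\Gamma(U).$$

If $b=p_h$ for some $h\in U$, then $b\,p(U)\le\frac12p_h^2+\frac12p(U)^2\le\Gamma(U)$. Also, $\sum_{j\in U}p_jC_j^\star\ge\tau_kp(U)+\Gamma(U)$. The left side of (4) is therefore at most $-2\tau_kp(U)$, and (4) follows.

Otherwise $b=t_k$. The jobs of $V=U\setminus A$ are released after $s_k\ge t_k/2$. Applying Observation 1 to $A$ and $V$ separately, we get
$$2\sum_{j\in U}p_jC_j^\star\ge2\tau_kp(A)+t_kp(V)+2\Gamma(A)+2\Gamma(V).$$
Since $\Gamma(U)=\Gamma(A)+\Gamma(V)+p(A)p(V)\le2\Gamma(A)+2\Gamma(V)$, we again obtain (4).

Finally, sum (4) over the separating indices, integrate over $\lambda$, and use (1) and (3). ∎

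We can now prove the main result.

**Theorem 1.** *Algorithm Online_SumwjCj is 2-competitive for $1|jrp,s=1,r_j|\sum w_jC_j+c_{\mathcal Q}$.*

*Proof.* Let $W_k=\max\{\underline W_k,\;x_k/(t_k-t_{k-1})\}$. The definition of $x_k$ gives $W_k\le\overline W_k$. By (2), the number $(t_k-2t_{k-1})\underline W_k$ is at most $m_k$. It is also at most $(t_k-t_{k-1})\overline W_k$, and hence at most $x_k$. Consequently,
$$(t_k-2t_{k-1})W_k\le x_k\le(t_k-t_{k-1})W_k. \tag{5}$$

Put $E_k=K+(t_k-2\tau_k)W_k$. By Lemma 1, it suffices to prove $\sum_kE_k\le2K|\mathcal Q^\star|$. Define $\psi_0=0$ and
$$\psi_k=u_k\max\{3-2\tau_{k+1}/t_k,\,-1\}\qquad(1\le k\le q).$$
Since $\tau_{k+1}>t_k$, we have $|\psi_k|\le u_k$.

**Claim 2.** *If $\tau_k\le t_k$, then $E_k\le2K+\psi_k-\psi_{k-1}$. Otherwise $E_k\le\psi_k-\psi_{k-1}$.*

*Proof.* From $\tau_k\ge t_{k-1}$, (5) and Observation 2, we get $E_k\le K+x_k=2K-u_{k-1}-u_k$. This proves the first statement.

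Now let $\tau_k>t_k$. Then $\tau_{k+1}=\tau_k=\xi t_k$ for some $\xi>1$. By (5), $t_kW_k\ge x_k+t_{k-1}W_k\ge u_k$. Thus
$$
\begin{aligned}
E_k&=K-t_kW_k-2(\xi-1)t_kW_k\\
&\le u_{k-1}+u_k-t_{k-1}W_k-2(\xi-1)u_k\\
&\le\psi_k+u_{k-1}-t_{k-1}W_k.
\end{aligned}
$$
It remains to show $u_{k-1}+\psi_{k-1}\le t_{k-1}W_k$. Both sides vanish for $k=1$. For $k\ge2$, write $t_k=(1+\eta)t_{k-1}$ with $\eta>0$. Observation 2, the inequality $4\eta(1-\eta)\le1$ and (5) give
$$u_{k-1}+\psi_{k-1}=u_{k-1}\Bigl(4-\frac{2\tau_k}{t_{k-1}}\Bigr)^+\le K(1-\eta)^+\le\frac K{4\eta}\le\frac{x_k}\eta\le t_{k-1}W_k.\qquad∎$$

Let $H$ be the number of indices $k\le q$ with $\tau_k\le t_k$. Claim 2 gives $\sum_kE_k\le2KH+\psi_q$. These indices correspond to $H$ distinct elements of $\mathcal Q^\star$, none later than $t_q$. If $\tau_{q+1}=\infty$, then $\psi_q\le0$. Otherwise $|\mathcal Q^\star|\ge H+1$ and $\psi_q\le K/2$. The required inequality holds in both cases. ∎

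**Remark 1.** If all $r_j$ and $p_j$ are integers, all decisions can be made at integer times, as in [8]. At an integer time $t$, simulate the algorithm on $[t,t+1)$, where no further job arrives, and perform its actions at $t$. Rounding all times down in this way preserves feasibility and does not increase the cost.

### 4.2 Lower bound on the competitive ratio

With completion times, late jobs are expensive for the optimum too, which weakens the usual adversary. We avoid this by releasing groups of rapidly decreasing size.

**Theorem 2.** *For any $\varepsilon>0$, no deterministic algorithm is $(2-\varepsilon)$-competitive for $1|jrp,s=1,p_j=1,r_j|\sum C_j+c_{\mathcal Q}$, even with integer data. The same holds for $\sum F_j+c_{\mathcal Q}$.*

*Proof.* Fix an integer $m\ge2$. Let $n_i=m^{m-i}$ for $i=1,\dots,m$, let $n=\sum n_i$, and let $K=2n^2+2n$. Group $i$ consists of $n_i$ jobs released at time $\sigma_i$, where $\sigma_1=0$. Let $t_i$ be the first replenishment of the algorithm at or after $\sigma_i$. It exists because the input might end with group $i$. Set $\sigma_{i+1}=\lfloor t_i\rfloor+1$. The algorithm pays $ALG\ge mK+X$, where $X=\sum_in_it_i$.

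Consider two offline solutions. One replenishes at $\sigma_i$ for odd $i\le m$, the other for even $i\le m$, and both replenish at $\sigma_m$. Together they use $m+1$ replenishments. Neither leaves the machine idle while a ready job waits, so each job completes within $n$ time units of becoming ready.

The two times at which group $i$ becomes ready sum to at most $\sigma_i+\sigma_{i+1}$. Since $n_i=n_{i-1}/m$, we have $\sum_in_i(\sigma_i+\sigma_{i+1})\le(1+1/m)X+2n$. Therefore
$$2\,OPT\le(m+1)K+2n^2+2n+(1+1/m)X\le(1+2/m)\,ALG.$$
A large $m$ proves the first statement. Passing to flow times subtracts $\sum r_j$ from both $ALG$ and $OPT$, which cannot decrease their ratio. ∎

Thus Theorem 1 and both min-sum algorithms of [8] are optimal among deterministic algorithms.

## 5 Competitive analysis of randomized algorithms for min-sum criteria

In this section $p_j=1$, the release dates are integers, and the jobs are indexed in non-decreasing release date order. We use the following elementary fact. For unit-time jobs that become available at given integer times, a schedule that processes one of them whenever possible minimizes the $v$th smallest completion time, for every $v$.

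### 5.1 Online algorithm for unit-time jobs

For $j\in\mathcal J_\lambda$, let $C_j^\lambda$ be its completion time when only the jobs of $\mathcal J_\lambda$ are processed, in index order and as early as possible, ignoring the resource. This value is known at time $r_j$, and $r_j+1\le C_j^\lambda\le r_j+n$. Let
$$Z=\int_0^\infty\sum_{j\in\mathcal J_\lambda}C_j^\lambda\,d\lambda.$$

We write the input as a sequence of *events*, numbered $1,2,\dots$. For $t=0,1,\dots$, we list the *arrivals* of the jobs released at $t$ in index order, followed by a *tick*, which advances the clock to $t+1$. Let $T_i$ be the number of ticks among the first $i$ events. Event $i$ is known at time $T_{i-1}$.

Consider a *segment* $[h,i]$ of consecutive events, and let $j_1<\dots<j_y$ be the jobs of $\mathcal J_\lambda$ arriving in it. Define
$$D^\lambda(h,i)=\sum_{x=1}^y\bigl(T_i+x-C_{j_x}^\lambda\bigr)^+,\qquad D(h,i)=\int_0^\infty D^\lambda(h,i)\,d\lambda.$$
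This measures the delay caused by holding these jobs until $T_i$. Put $\phi_i(h)=D(h,i)-D(h,i-1)$, where $D(i,i-1)=0$.

**Observation 3.** $\phi_i(1)\ge\phi_i(2)\ge\dots\ge\phi_i(i)=0$.

Indeed, decreasing $h$ can only add jobs and increase the positions $x$ of the others. For an arrival, this cannot decrease the new term. For a tick, it cannot decrease the increments, since $(\cdot)^+$ is convex and non-decreasing. Finally, $D(i,i)=0$ because $C_j^\lambda\ge r_j+1$.

In a partition of $[1,i]$ into segments, the first event of each segment other than the first is called a *cut*. For a price $z\ge0$, the cost of the partition is $z$ per cut plus $D$ of each segment. Let $g_i=g_i(z)$ be the minimum cost. Let $b(i)$ be the smallest $h$ such that some optimal partition ends with the segment $[h,i]$. Both can be found by dynamic programming at time $T_{i-1}$.

> **Algorithm Random_Price($\alpha$)**
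>
> Initialization: draw $z\in[0,K]$ with density $\dfrac{\alpha e^{\alpha z/K}}{K(e^\alpha-1)}$, and let $a:=1$. For $t=0,1,\dots$:
>
> 1. Go through the events $i$ with $T_{i-1}=t$. Whenever $b(i)>a$, set $a:=i$, and replenish at $t$ unless all released jobs are already ready.
> 2. Start a ready unstarted job of largest weight, if there is one.

Let $1=a_0<a_1<\cdots$ be the successive values of $a$. Let $B_k$ be the set of jobs arriving in $[a_{k-1},a_k-1]$. They are ready by time $t_k:=T_{a_k-1}$, and the jobs of later batches are released no earlier than $t_k$. Write $D_k=D(a_{k-1},a_k-1)$.

**Lemma 2.** *For the objective $\sum w_jC_j+c_{\mathcal Q}$, we have $Z+g_i(K)\le OPT$ for every $i$.*

*Proof.* Take an optimal solution that replenishes only at release dates. One exists, because each useful replenishment can be moved back to the latest release date not after it. For each replenishment time $\tau$, place a cut at the tick from $\tau$ to $\tau+1$. The segment just before this cut ends with clock value $\tau$, and contains exactly the jobs that become ready at $\tau$.

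Let $j$ be the $v$th job of $\mathcal J_\lambda$, and suppose that it has position $x$ in this segment. Only $v-x$ jobs of $\mathcal J_\lambda$ are ready before $\tau$. So the $v$th smallest completion time within $\mathcal J_\lambda$ is at least
$$\max\{C_j^\lambda,\tau+x\}=C_j^\lambda+(\tau+x-C_j^\lambda)^+.$$
By summing and using (1), we see that $OPT-Z$ is at least the cost of this partition at price $K$. Its last, infinite segment contains no arrival and costs nothing. Restricting the partition to $[1,i]$ does not increase its cost. ∎

**Lemma 3.**

1. *$D_k\le g_{a_k}-g_{a_{k-1}}$ for each $k$.*
2. *If $i\ge a_l$, some optimal partition of $[1,i]$ has a cut in each of $(a_0,a_1],\dots,(a_{l-1},a_l]$.*
3. *There is an $N$, independent of $z$, such that all arrivals precede some $a_q\le N$.*

*Proof.* Deleting event $i$ from an optimal partition gives $g_i\ge g_{i-1}+\phi_i(b(i))$. After event $i$ has been handled, we have $a\ge b(i)$, and hence $\phi_i(a)\le g_i-g_{i-1}$. Summing shows that $D(a,i)\le g_i-g_a$ at that moment. As $g_i$ is non-decreasing in $i$, statement 1 follows.

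By Lemma 2, this also gives $D(a,i)\le g_i(K)\le OPT$. If the last arrival lies in $[a,i]$, then $D(a,i)\ge w_n(T_i-r_n-n)$. This bounds $i$ independently of $z$, and proves statement 3.

For statement 2, we first show that $b$ is non-decreasing. If $h<b(i)$, then for $[1,i]$ it is strictly worse to begin the last segment at $h$ than at $b(i)$. By Observation 3, it remains strictly worse for $[1,i+1]$.

Now build an optimal partition backwards: take $[b(i),i]$, and repeat on $[1,b(i)-1]$. For $1\le k\le l$, the segment containing $a_k$ is $[b(v),v]$ for some $v\ge a_k$. It satisfies $a_{k-1}<b(a_k)\le b(v)\le a_k$. ∎

Fix $N$ as in Lemma 3, and write $g(z)=g_N(z)$. From now on, we consider only the batches $B_1,\dots,B_q$.

**Lemma 4.** *Suppose that for every $z$, the scheduling cost of Random_Price($\alpha$) is at most $M+\alpha g(z)$, where $M$ does not depend on $z$. Then its expected total cost is at most $M+\frac{\alpha}{1-e^{-\alpha}}\,g(K)$.*

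*Proof.* The function $g$ is a minimum of finitely many linear functions. Singleton segments show that $g(0)=0$. For all but finitely many $z$, every optimal partition of $[1,N]$ has exactly $g'(z)$ cuts. By Lemma 3, the algorithm then replenishes at most $q\le g'(z)$ times. Finally,
$$\mathbb E\bigl[Kg'(z)+\alpha g(z)\bigr]=\frac\alpha{e^\alpha-1}\int_0^K\bigl(e^{\alpha z/K}g(z)\bigr)'dz=\frac{\alpha}{1-e^{-\alpha}}\,g(K).\qquad∎$$

The values $D_k$ ignore the delay that one batch passes on to later ones. To bound it, fix $\lambda$ and form an *auxiliary schedule* of $\mathcal J_\lambda$ in index order. The group $B_k\cap\mathcal J_\lambda$ starts at $t_k$ or at the end of the preceding group, whichever is later. The algorithm processes a job of $\mathcal J_\lambda$ whenever one is ready and unfinished. Hence its total completion time on $\mathcal J_\lambda$ is at most that of the auxiliary schedule.

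Split the groups into *runs*, beginning a new run at every group $k$ that starts exactly at $t_k$. A run whose first group is empty has no other group, and we discard it.

Consider a run of groups $k,\dots,l$, with $y$ jobs in its first group and $Y$ *later jobs*. The completion times of the first group exceed the values $C_j^\lambda$ by $D^\lambda(a_{k-1},a_k-1)$ in total. The $x$th later job completes at $t_k+y+x$, and no later job is released before $t_k$.

### 5.2 Total weighted completion time

**Theorem 3.** *With integer release dates, Algorithm Random_Price($1$) is $e/(e-1)$-competitive for $1|jrp,s=1,p_j=1,r_j|\sum w_jC_j+c_{\mathcal Q}$.*

*Proof.* The $x$th later job of a run has $C_j^\lambda\ge t_k+x$. So the later jobs exceed their values $C_j^\lambda$ by at most $yY\le(y+Y)^2/4$ in total. Over all runs, this is at most $|\mathcal J_\lambda|^2/4\le\frac12\sum_{j\in\mathcal J_\lambda}C_j^\lambda$. By (1) and Lemma 3,
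$$\sum_jw_jC_j\le\tfrac32Z+\sum_kD_k\le\tfrac32Z+g(z).$$
Since $3/2<e/(e-1)$, Lemmas 2 and 4 complete the proof. ∎

### 5.3 Total flow time

For flow times we cannot charge the delay of later jobs to $Z$, which includes the release dates. Instead, we show that a batch delays each later job by at most $\sqrt{2z}$, and that a long run also increases $g$.

**Theorem 4.** *With integer release dates, Algorithm Random_Price($10/7$), run with unit weights, is $1.88$-competitive for $1|jrp,s=1,p_j=1,r_j|\sum F_j+c_{\mathcal Q}$.*

*Proof.* Now $\mathcal J_\lambda=\mathcal J$ for $\lambda<1$, and it is empty otherwise, so $D=D^0$. Put $F_j^0=C_j^0-r_j$. Take a run $k,\dots,l$ with first group $j_1,\dots,j_y$, and let
$$d=t_k+y-\max\{t_k,C_{j_y}^0\}.$$
This is an integer with $0\le d\le y$.

The $x$th later job has $C_j^0\ge\max\{t_k,C_{j_y}^0\}+x$. Hence the auxiliary completion times in the run exceed the values $C_j^0$ by at most $D_k+dY$ in total. Moreover, $C_{j_x}^0\le C_{j_y}^0-(y-x)$, so
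$$t_k+x-C_{j_x}^0\ge d\qquad(1\le x\le y). \tag{6}$$
In particular, $D_k\ge d^2$.

**Claim 3.** $d^2\le2z$.

*Proof.* Assume $d\ge1$. Let $x=\lceil d/2\rceil$ and $i=a_k-1$, and let $h$ be the event that follows the arrival of $j_x$. By (6), $t_k-r_{j_x}\ge d-x+1\ge1$. Thus $a_{k-1}<h\le i$.

Split the segment $[a_{k-1},i]$ at $h$. Before the split, each of its $y$ terms is at least $d$, by (6). Each of the first $x$ terms falls by at least $d-x+1$, because its clock value becomes $r_{j_x}$. Each other term falls by $x$, because its position falls by $x$. The total saving is at least
$$x(d-x+1)+x(y-x)\ge x(2d+1-2x)=d(d+1)/2.$$

This saving equals $\sum_{v=h}^i\bigl(\phi_v(a_{k-1})-\phi_v(h)\bigr)$. The algorithm did not change $a$ at event $i$, so $b(i)\le a_{k-1}$. By Observation 3, splitting $[b(i),i]$ at $h$ saves at least as much. That segment belongs to an optimal partition, so the saving is at most $z$. ∎

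**Claim 4.** *Let $f$ be the sum of $F_j^0$ over the later jobs of the run, and let $\Delta=g_{a_l}-g_{a_k}$. Then $dY\le\frac{10}7\Delta+\frac78f+\frac37d^2$.*

*Proof.* This is clear if $l=k$. Otherwise, by Lemma 3, some optimal partition of $[1,a_l]$ has $m\ge1$ cuts in $(a_k,a_l]$. They divide $[a_k,a_l]$ into $m+1$ pieces. Let $P$ be the sum of $D$ over these pieces.

The restriction of the partition to $[1,a_k]$ costs at least $g_{a_k}$. By Observation 3, the remaining events contribute at least $P$. Hence $0\le P\le\Delta-mz$.

Let the pieces contain $Y_0,\dots,Y_m$ of the later jobs. A job $j$ at position $x$ in its piece contributes at least $r_j+x-C_j^0=x-F_j^0$ to $P$. Therefore $\frac12\sum_vY_v^2\le P+f$. Using $dY_v\le\frac7{16}Y_v^2+\frac47d^2$ and Claim 3, we obtain
$$
\begin{aligned}
dY&\le\tfrac78(P+f)+\tfrac47(m+1)d^2\\
&\le\tfrac{10}7(\Delta-mz)+\tfrac78f+\tfrac47(m+1)d^2\\
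&\le\tfrac{10}7\Delta+\tfrac78f+\tfrac{4-m}7d^2.
\end{aligned}
$$
The claim follows from $m\ge1$. ∎

By Claim 4, the inequality $D_k\ge d^2$ and Lemma 3,
$$D_k+dY\le\tfrac{10}7(g_{a_l}-g_{a_{k-1}})+\tfrac78f.$$
Summing over the runs gives $\sum F_j\le\frac{15}8\sum F_j^0+\frac{10}7g(z)$. By Lemma 4, the expected total cost is at most
$$\frac{15}8\sum_jF_j^0+\frac{10/7}{1-e^{-10/7}}\,g(K).$$
The two coefficients are $1.875$ and $1.8788\ldots$. Subtracting $\sum r_j$ in Lemma 2 shows that the optimum for flow time is at least $\sum F_j^0+g(K)$, which proves the theorem. ∎

## 6 Lower bound for $F_{\max}$ on regular input

On regular input only the number of jobs is unknown. We show that the ratio $\sqrt2$ of [8, Theorem 15] cannot be improved deterministically.

**Theorem 5.** *For any fixed $K>0$ and any $\rho<\sqrt2$, no deterministic algorithm is $\rho$-competitive for $1|jrp,s=1,p_j=1,\text{regular }r_j|F_{\max}+c_{\mathcal Q}$.*

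*Proof.* For $n$ jobs, let $L=\lceil\sqrt{Kn}\rceil$. Replenish at the first $\lceil n/L\rceil$ positive multiples of $L$, and start job $j$ at $j+L-1$. This gives $OPT\le2\sqrt{Kn}+K+1$, as in [7].

Suppose that an algorithm is $\rho$-competitive, and fix $\gamma$ with $\rho^2<\gamma<2$. Run it on the infinite regular input. Let $t_1<t_2<\cdots$ be the replenishments that make a new job ready. There are infinitely many, since otherwise the cost on $n$ jobs would be at least $n-O(1)$. The numbers $n_k=\lfloor t_k\rfloor$ are strictly increasing.

On the input with $n_k+1$ jobs, the algorithm acts in the same way up to time $t_k$. There, job $n_{k-1}+1$ has flow time at least $n_k-n_{k-1}$. So for all large $k$,
$$Kk+(n_k-n_{k-1})\le2\sqrt{\gamma Kn_k}.$$
On the one hand, this implies $n_k\ge Kk^2/(4\gamma)$. On the other hand, the left side is at least $2\sqrt{Kk(n_k-n_{k-1})}$, so $n_k\le n_{k-1}/(1-\gamma/k)$ for large $k$. Taking logarithms and summing gives $n_k=O(k^\gamma)$. These two bounds contradict each other, since $\gamma<2$. ∎

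## 7 Conclusions

With one resource, the best deterministic ratio is 2 for total weighted completion time with arbitrary jobs, and also for total flow time with unit-time jobs. It is $\sqrt2$ for maximum flow time on regular input. This closes the gap for each of the three online algorithms of [8]. For unit-time jobs with integer release dates, randomization is strictly more powerful under both min-sum criteria.

We have not shown that the ratios in Theorems 3 and 4 are optimal. Other questions also remain. Can randomization get below 2 with arbitrary processing times? What is the best ratio for weighted flow time with unit-time jobs? How far does Theorem 1 extend to several resources or machines?
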